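# Feasible Reachable Turnpike Iteration: Exact Solutions for Every Deadline in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control tasks ask for the largest discounted return among trajectories that stay safe and reach a goal by a deadline. For finite deterministic models, the main theorem on feasible reachable policy iteration (Qin et al., 2024) asserts convergence after finitely many iterations. It gives no polynomial bound, its limiting value ignores the deadline, and we show that it fails as stated. We replace it with a stronger theorem. On a model with $n$ states and $m$ state-action pairs, $O(mn^2+n^3\log n)$ arithmetic operations suffice to compute the optimal feasible reachable function, the limiting value, and an exact description of the optimal values and policies for all deadlines at once. For rational data and a deadline written in binary, optimal actions and trajectories are found in polynomial time. The proof rests on a turnpike theorem: there is one stationary policy such that, for every start and every deadline that can be met, some optimal trajectory follows it in a single stretch covering all but $n(n-1)$ steps. This bound does not depend on the rewards or the discount factor, and its leading constant is optimal. It follows that the finite-horizon discounted problem, which is EXPTIME-complete for general Markov decision processes, is in NC for deterministic ones.

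## 1. Introduction

A vehicle or robot with a destination must avoid unsafe states, arrive on time, and perform well along the way. These requirements conflict, because the most rewarding safe behavior may be to postpone arrival forever.

Qin et al. (2024) formulate this task for deterministic Markov decision processes (MDPs) and propose feasible reachable policy iteration (FRPI). Their Theorem 5.10 states that a fixed point of FRPI attains both the optimal feasible reachable (FR) function $F^*$ and the optimal value $V^*$. It also states that convergence takes finitely many iterations on finite models.

Three difficulties remain. The only bound supplied is the number of policies. The equation defining $V^*$ does not contain the deadline. Finally, the proof assumes that improving the return never delays arrival, and without this assumption FRPI can oscillate forever (Section 6.1).

Backward induction handles a deadline $H$ in $H$ sweeps, which is exponential in the length of $H$ in binary. Repeated squaring needs only $O(n^3\log H)$ operations, but its numbers can have $\Omega(H)$ bits, so exact computation is still exponential. To our knowledge, no exact polynomial-time algorithm was known for the discounted deterministic problem. Our contributions are as follows.

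- We prove a turnpike theorem with at most $n(n-1)$ exceptional steps, for all rewards, discount factors and deadlines (Theorem 5.3). No bound below $(n-2)^2+1$ is possible (Proposition 6.1).
- We give an algorithm that computes $F^*$ and $V^*$ and solves the constrained problem for every deadline. Its operation count depends only on $n$ and $m$, and exact queries take polynomial time in the bit model (Theorem 5.6).
- We place finite-horizon discounted deterministic MDPs in NC, with the horizon and the discount factor both given in binary (Corollary 5.7).

## 2. Related Work

Earlier work falls into two groups, according to whether it models the horizon.

**Methods without a deadline.** FRPI extends feasible policy iteration (Yang et al., 2023) from safety to goal reaching. Savas et al. (2021) minimize discounted cost under a reachability constraint. They show that an optimum need not exist and that the problem is NP-complete over deterministic stationary policies. The tendency of greedy or discounted policies to defer arrival is also noted by So et al. (2026) and Georgiev et al. (2026). Unconstrained discounted deterministic MDPs can be solved in $O(mn)$ operations (Madani et al., 2010), although Howard's policy iteration can take exponentially many iterations on them (Zhong & Ye, 2026).

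**Methods with a horizon.** With a binary horizon, finding an optimal first action in a stochastic MDP is EXPTIME-complete (Balaji et al., 2019). Classical turnpike theorems show that optimal first actions are optimal for the infinite horizon once the horizon is long enough (Shapiro, 1968; Feinberg & He, 2025). That threshold cannot be bounded in terms of $n$ (Section 6.2).

The closest results concern *undiscounted* deterministic problems. Papadimitriou & Tsitsiklis (1987) place the finite-horizon problem in NC by reducing to one repeated cycle. Hartmann & Arguelles (1999) bound the rest of the walk by $n^2$ edges. Expansions of max-plus matrix powers give closed forms (Nachtigall, 1997; Sergeev & Schneider, 2012), valid from length $(n-1)^2+1$ (Merlet et al., 2014). Lexicographically least words of regular languages have a similar one-loop shape (Fleischer & Shallit, 2020).

From the max-plus literature we borrow the successive deletion of optimal cycles and the counting of positions modulo a cycle length. Those arguments use the fact that moving a cycle within a walk preserves its weight, which is false under discounting. Here cycles are moved only in directions that cannot lower the return, and the surviving repetitions are then merged into one. For exact comparisons we use linear forms in logarithms in the manner of Etessami et al. (2014), who credit the idea also to Shub.

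## 3. Preliminary

### 3.1. Problem formulation

Let $\mathcal X$ and $\mathcal U$ be finite, with dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$, real rewards $r(x,u)$ and discount $0<\gamma<1$. A state is safe if $h(x)\le0$. All states of the target set $X_{\rm goal}$ are taken to be safe. Let $S\ne\emptyset$ be the set of safe non-goal states, and put
$$n=|S|+1,\qquad m=|S||\mathcal U|+1,\qquad L=n(n-1).$$

A trajectory is *$H$-admissible* if $x_0,\dots,x_{T-1}\in S$ and $x_T\in X_{\rm goal}$ for some $T\le H$. For $x\in S$, define
$$V_H(x)=\max\Big\{\sum_{t<T}\gamma^t r(x_t,u_t)+\gamma^T b(x_T)\ :\ H\text{-admissible},\ x_0=x\Big\},\tag{1}$$
with $\max\emptyset=-\infty$. The given number $b(x_T)$ is the return collected after arrival. It is zero if the episode ends at the goal, and it is the unconstrained optimal value if the process continues freely.

With $H=C-1$, this is problem (1) of Qin et al., except that the controller may use a clock. A clock can only increase the optimum. Without one the problem is NP-hard: for unit rewards, $b=0$ and $H=|S|$, the best admissible stationary policy traces a longest simple path to the goal.

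### 3.2. The FR function and the limiting value

We recall two objects from Qin et al. Suppose that a stationary policy $\pi$, started at $x$, is first outside $S$ at time $t$. Then $F^\pi(x)=\gamma^t$ if $x_t$ is a goal, and $F^\pi(x)=-\gamma^t$ if $x_t$ is unsafe. If the policy stays in $S$ forever, $F^\pi(x)=0$. Put
$$F^*=\max_\pi F^\pi,\qquad S^*=\{x\in S:F^*(x)>0\}.$$
The value $V^*$ equals $b$ on $X_{\rm goal}$ and solves the feasible reachable Bellman equation
$$V^*(x)=\max_{u:\,f(x,u)\in S^*\cup X_{\rm goal}}\{r(x,u)+\gamma V^*(f(x,u))\},\qquad x\in S^*.\tag{2}$$

## 4. Turnpike of the Feasible Reachable Region

In this section we express (1) as a problem about walks and define the cycles that optimal walks will use.

**Definition 4.1 (FR Graph).** The FR graph has vertex set $S^*\cup\{\bot\}$ and the following edges.

1) Each pair $(x,u)$ with $x,f(x,u)\in S^*$ gives an edge $x\to f(x,u)$ of reward $r(x,u)$.

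2) Each pair with $x\in S^*$ and $f(x,u)\in X_{\rm goal}$ gives an edge $x\to\bot$ of reward $r(x,u)+\gamma b(f(x,u))$.

3) There is a loop of reward zero at $\bot$.

In the rest of this section and in Sections 5.1 and 5.2, $G$ is any directed graph with at most $n$ vertices and real edge rewards. Loops and parallel edges are allowed.

A walk $W=e_0\cdots e_{k-1}$ has length $|W|=k$ and return $R(W)=\sum_t\gamma^tr(e_t)$. Let $M_k(x,y)$ be the largest return of a walk of length $k$ from $x$ to $y$. Then
$$M_{i+j}(x,y)=\max_z\{M_i(x,z)+\gamma^iM_j(z,y)\}.\tag{3}$$
In the FR graph, padding a trajectory with the loop at $\bot$ shows that $V_H(x)=M_H(x,\bot)$. We set $V_H(\bot)=0$.

A walk *dominates* another if it has the same endpoints and length and at least the same return. Replacing a segment of a walk by a dominating segment gives a dominating walk.

**Definition 4.2 (Tight Cycle).** Given a real function $\varphi$ on the vertices, the *slack* of an edge $e:x\to y$ is
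$$\delta(e)=\varphi(x)-r(e)-\gamma\varphi(y).$$
A simple cycle is *tight* in a graph if some $\varphi$ makes all slacks in that graph nonnegative and all slacks on the cycle zero.

**Proposition 4.3.** *A graph that contains a cycle contains a tight cycle. If it has at most $n$ vertices and $m$ edges, one can be found in $O(mn)$ operations.*

*Proof.* See Appendix B.1.

**Definition 4.4 (Turnpike).**

1) Put $G_1=G$. While $G_i$ contains a cycle, choose a cycle $Z_i$ that is tight in $G_i$, and delete its vertices to obtain $G_{i+1}$.

2) The *turnpike* $K$ is the set of vertices of the disjoint cycles $Z_i$. The *turnpike policy* takes the cycle edge at each vertex of $K$. Its successor map $\sigma$ is a permutation of $K$.

3) A *run* is a walk, possibly of length zero, that starts in $K$ and follows the turnpike policy.

Let $\lambda(v)$ be the return of the infinite run from $v\in K$. The run of length $k$ from $v$ has return
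$$\lambda(v)-\gamma^k\lambda(\sigma^kv).\tag{4}$$
The construction involves neither a starting state nor a deadline.

## 5. Method and Theoretical Analysis

We first show that one run accounts for almost all of an optimal walk. We then derive a closed form for long deadlines. Finally, we present feasible reachable turnpike iteration (FRTI) and the main theorem.

### 5.1. Structure of Optimal Trajectories

Nonnegative slack costs less when it is paid later. A walk that starts on a tight cycle can therefore do its waiting there.

**Lemma 5.1 (Postponement).** *Suppose that $G_i$ has $n_i$ vertices and $Z_i$ has length $\ell$. Every walk in $G_i$ that starts on $Z_i$ is dominated by a walk $QP$ in $G_i$, where $Q$ is a run and $|P|\le(n_i-1)\ell$.*

*Proof.* See Appendix B.2.

The next lemma shows that the return changes monotonically as time is transferred between two runs.

**Lemma 5.2 (Exchange).** *Let $W=W_1QW_2Q'W_3$, where $Q,Q'$ are runs on cycles of lengths $\ell,\ell'$, and both runs have length at least $d=\ell\ell'$. Let $W^+$ be obtained by lengthening $Q$ and shortening $Q'$ by $d$ steps, and $W^-$ by the opposite change. Then*
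$$R(W^+)-R(W)=\gamma^d\big(R(W)-R(W^-)\big).$$

*Proof.* See Appendix B.3.

**Theorem 5.3 (Uniform Turnpike).** *Every walk in $G$ of length at least $n$ is dominated by a walk $PQP'$, where $Q$ is a run and*
$$|P|+|P'|\le n(n-1).$$

*Proof.* See Appendix B.4.

### 5.2. Closed Form for Long Deadlines

For $v,w\in K$ and any vertices $x,y$, define
$$A(x,v)=M_L(x,v)+\gamma^L\lambda(v),\qquad B(w,y)=M_L(w,y)-\lambda(w).$$

**Theorem 5.4 (Closed Form).** *For all $H\ge2L$ and all vertices $x,y$,*
$$M_H(x,y)=\max_{v\in K}\big\{A(x,v)+\gamma^{H-L}B(\sigma^{H-2L}v,\,y)\big\}.\tag{5}$$

*Proof.* See Appendix B.5.

Thus $O(n^2)$ numbers and one permutation describe all long deadlines. The power of $\gamma$ in (5) can be too long to write out, but the terms can be compared without expanding it.

**Lemma 5.5 (Exact Comparison; cf. Etessami et al., 2014).** *Given rationals $\alpha,\beta$, a rational $\gamma\in(0,1)$ and an integer $H\ge1$, all in binary, the sign of $\alpha+\beta\gamma^H$ can be computed in NC, and hence in polynomial time.*

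*Proof.* See Appendix B.6.

### 5.3. Feasible Reachable Turnpike Iteration

**Algorithm 1: FRTI**

**Input:** the model and $b$. No deadline is required.

1. **Region identification.** Set $F=1$ on goals, $F=-1$ on unsafe states and $F=0$ on $S$. Perform $n-1$ synchronous sweeps $F(x)\leftarrow\gamma\max_uF(f(x,u))$ over $S$. Build the FR graph on $\{x\in S:F(x)>0\}\cup\{\bot\}$.
2. **Turnpike extraction.** Construct $K,\sigma,\lambda$ as in Definition 4.4, using the procedure of Appendix B.1. Keep the infinite-horizon value $V$ computed in the first round.
3. **Boundary evaluation.** Compute $V_0,\dots,V_{2L}$ by backward induction and $M_L$ by repeated squaring with (3), storing the maximizers. Form $A$ and $B$.

For $H>2L$, the value $V_H(x)$ is read from (5) with $y=\bot$. With $H\ge1$ steps remaining, the output policy is
$$\pi(x,H)\in\arg\max_{e:\,x\to y}\{r(e)+\gamma V_{H-1}(y)\}.\tag{6}$$

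**Theorem 5.6 (Convergence and Optimality of FRTI).** *For every finite deterministic model, all real rewards and every $\gamma\in(0,1)$, FRTI stops after at most $n$ extraction rounds and $O(mn^2+n^3\log n)$ arithmetic operations and comparisons. Moreover:*

1) *Its output satisfies $F=F^*$. On $S^*$ we have $V=V^*$, and $V_H$ increases to $V^*$ as $H\to\infty$.*

2) *The table and formula (5) give the optimum of (1) for every $x\in S^*$ and every $H\ge0$. Whenever (1) is feasible, policy (6) reaches the goal safely by the deadline and attains this optimum.*

3) *Suppose that $r,b,\gamma$ and a threshold $\theta$ are rational, and that these numbers and $H$ are given in binary. In deterministic time polynomial in the input length, one can decide whether $V_H(x)\ge\theta$ and, if (1) is feasible, list all optimal first actions and output an optimal trajectory. The trajectory is given as at most $2L$ explicit edges and at most one run, whose length is written in binary.*

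*Proof.* See Appendix B.7.

Part 1 obtains by standard arguments the two functions sought in Theorem 5.10 of Qin et al. Parts 2 and 3 are the main improvement. The same structure also applies to ordinary finite-horizon planning.

**Corollary 5.7 (Deterministic Finite-Horizon MDPs).** *Consider a deterministic MDP with rational rewards, a rational discount $\gamma\in(0,1)$, terminal rewards in $\mathbb Q\cup\{-\infty\}$ and a horizon, all given in binary. Deciding whether a given first action is optimal is in NC. So is comparing the optimal value with a rational threshold.*

*Proof.* See Appendix B.8.

## 6. Examples

We use exact examples to answer three questions.

1. Does FRPI itself need to be changed?
2. Could a policy that is greedy for $V^*$ serve as the turnpike policy?
3. Can the bound $n(n-1)$ be substantially reduced?

Throughout, $b=0$, goal and unsafe states are absorbing with zero reward, and unlisted actions lead to an unsafe state.

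### 6.1. Failure of the Original Convergence Statement

Where $F^{\pi_k}(x)>0$, FRPI maximizes $r(x,u)+\gamma V^{\pi_k}(x')$ subject to $F^{\pi_k}(x')>0$, with $x'=f(x,u)$. Elsewhere it maximizes $F^{\pi_k}(x')$.

Let a state $s$ have a loop of reward $1$ and an exit to the goal of reward $0$. Under the exit policy, $F^\pi(s)=\gamma$ and $V^\pi(s)=0$, so FRPI switches to the loop. Under the loop policy, $F^\pi(s)=0$, so it switches back. Both choices are strict, and the iteration never converges.

The fixed-point claim also fails. Replace the loop by an edge of reward $1$ to a state $a$, which exits to the goal with reward $0$. The policy through $a$ is a fixed point, but $F^\pi(s)=\gamma^2<\gamma=F^*(s)$.

### 6.2. Need for Several Extraction Rounds

Fix $\gamma$, a deadline $H\ge2$ and $0<\varepsilon<(1-\gamma)\gamma^H/2$. State $s$ has a loop of reward $\varepsilon$, an exit of reward $0$, and an edge of reward $2\varepsilon$ to $a$. State $a$ has a loop of reward $2\varepsilon$ and an exit of reward $-1$.

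Here $V^*(s)=V^*(a)=2\varepsilon/(1-\gamma)$, and the only greedy action at $s$ moves to $a$. However, an $H$-admissible trajectory through $a$ returns less than $2\varepsilon/(1-\gamma)-\gamma^{H-1}<0$. The optimum loops $H-1$ times at $s$ and then exits, so it disagrees with the greedy policy at every step. The loop it uses becomes tight only after $a$ is deleted.

### 6.3. Sharpness

The following construction puts rewards on the extremal graph of Wielandt (1950).

**Proposition 6.1.** *For every $n\ge4$ and $\gamma\in(0,1)$, there are a model and a starting state with the following property for infinitely many deadlines. The optimal trajectory is unique, and every segment of it generated by a stationary policy omits at least $(n-2)^2+1$ of its steps.*

*Proof.* See Appendix B.9.

## 7. Conclusion

On finite deterministic models, safe goal reaching with discounted rewards can be solved exactly for all deadlines by one polynomial computation. Optimal trajectories need at most $n(n-1)$ steps outside a single run, and this bound is within $3n-5$ of the best possible.

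The results assume a known finite model and one common discount factor. They do not address function approximation. By the result of Balaji et al. (2019), Corollary 5.7 cannot extend to general stochastic dynamics.

## A. Cited Results

**A.1. Infinite horizon** (Puterman, 1994; Madani et al., 2010). Suppose that a graph has $n$ vertices and $m$ edges, and that every vertex has an outgoing edge. Then
$$\varphi(x)=\max_{e:\,x\to y}\{r(e)+\gamma\varphi(y)\}$$
has a unique solution, computable in $O(mn)$ arithmetic operations and comparisons. For rational data, linear programming computes it in polynomial time.

**A.2. Two logarithms** (a special case of Baker & Wüstholz, 1993). There is an effectively computable absolute integer $\kappa$ with the following property. Let $a_1,a_2\ne1$ be positive rationals whose numerators and denominators are at most $2^s$, where $s\ge2$, and let $H\ge1$ be an integer. Then $\Delta=H\ln a_1-\ln a_2$ is either zero or satisfies
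$$|\Delta|\ge2^{-\kappa s^2\lceil\log_2(H+2)\rceil}.$$

**A.3. Parallel arithmetic** (Hesse et al., 2002). Comparison, division with remainder, and sums and products of lists of binary integers are in NC.

## B. Proof

Telescoping the definition of slack shows that every walk $W=e_0\cdots e_{k-1}$ from $x$ to $y$ satisfies
$$R(W)=\varphi(x)-\gamma^k\varphi(y)-\sum_{t<k}\gamma^t\delta(e_t).\tag{7}$$

### B.1. Existence of a Tight Cycle

Repeatedly delete vertices with no outgoing edge, and let $D$ be the remaining set. It is nonempty because the graph has a cycle. Solve the equation of A.1 on the subgraph induced by $D$. All slacks there are nonnegative, and each vertex has an outgoing edge of zero slack. Following such edges until a vertex repeats gives a simple cycle $Z$ of zero slack. This takes $O(mn)$ operations.

The vertices outside $D$ induce an acyclic graph and have no edges into $D$. Process them in topological order, choosing $\varphi(y)\le(\varphi(x)-r(e))/\gamma$ for every edge $e:x\to y$. Each such $\varphi(x)$ has already been defined. All slacks are now nonnegative, so $Z$ is tight. ∎

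### B.2. Postponement

Use a function $\varphi$ that certifies that $Z_i$ is tight in $G_i$. Among the walks in $G_i$ that dominate the given walk, choose one whose initial run is longest. Let its vertices be $x_0,\dots,x_k$, and let its initial run have length $a$.

Suppose that $k-a>(n_i-1)\ell$. Consider the pairs
$$(x_t,\ t\bmod\ell)\quad(a<t\le k),\qquad\qquad(\sigma^jx_0,\ j)\quad(0\le j<\ell).$$
There are more than $n_i\ell$ entries, so two coincide. The entries of the second list are distinct, which leaves two cases.

- **$x_t=\sigma^tx_0$ for some $t>a$.** Replace the first $t$ edges by the run from $x_0$. The run has zero slack, so by (7) the new walk dominates. Its initial run has length at least $t>a$.
- **$x_s=x_t$ for some $a<s<t$ such that $\ell$ divides $d=t-s$.** Delete the closed segment between times $s$ and $t$, and insert $d/\ell$ laps of $Z_i$ at the beginning. The discounted slack becomes
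$$\sum_{j<s}\gamma^{j+d}\delta(e_j)+\sum_{j\ge t}\gamma^j\delta(e_j)\ \le\ \sum_j\gamma^j\delta(e_j).$$
By (7) the new walk dominates. Its initial run has length at least $a+d$.

Both cases contradict the choice of the walk. ∎

### B.3. Exchange

Changing the length of a run by a multiple of its cycle length preserves its endpoints. Hence $W^+$ and $W^-$ are walks with the same endpoints and length as $W$.

Let $Q$ go from $v$ to $w$ and $Q'$ from $v'$ to $w'$. Put $a=|Q|$ and $k=|QW_2Q'|$. By (4),
$$R(QW_2Q')=\lambda(v)-\gamma^k\lambda(w')+\gamma^a\big[R(W_2)+\gamma^{|W_2|}\lambda(v')-\lambda(w)\big].$$
The exchange changes only $a$ in this expression, and it does not move $W_1$ or $W_3$. Thus the returns of $W^-,W,W^+$ are $\alpha+\beta\gamma^{-d}$, $\alpha+\beta$ and $\alpha+\beta\gamma^d$ for some $\alpha,\beta$. The identity follows. ∎

### B.4. Uniform Turnpike

Let $W$ have vertices $x_0,\dots,x_H$, with $H\ge n$. The graph $G-K$ is acyclic, so $W$ meets $K$.

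**Decomposition.** Give the vertices of $Z_i$ rank $i$, and give vertices outside $K$ rank $\infty$. Let $t_1<\dots<t_q$ be the times at which the rank is finite and smaller than at all earlier times. Let $i_1>\dots>i_q$ be the ranks at these times. Write $\ell_j=|Z_{i_j}|$ and $\Lambda=\sum_j\ell_j\le n$.

The vertices before time $t_1$ lie outside $K$ and are therefore distinct. Hence
$$t_1\le n-\Lambda.\tag{8}$$

For $j<q$, let $Y_j$ be the segment from time $t_j$ to time $t_{j+1}-1$. Let $Y_q$ be the segment from $t_q$ to $H$. Then
$$W=P_0\,Y_1\,e^{(1)}\,Y_2\cdots e^{(q-1)}\,Y_q,$$
where $|P_0|=t_1$ and each $e^{(j)}$ is a single edge.

Every vertex of $Y_j$ has rank at least $i_j$. Thus $Y_j$ lies in the induced subgraph $G_{i_j}$ and starts on $Z_{i_j}$. That subgraph omits the cycles $Z_{i_k}$ for all $k>j$. By Lemma 5.1, $Y_j$ is dominated by $Q_jP_j$, where $Q_j$ is a run on $Z_{i_j}$ and
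$$|P_j|\le\Big(n-1-\sum_{k>j}\ell_k\Big)\ell_j.\tag{9}$$
Make all these replacements, and call the resulting walk $W'$.

**Merging the runs.** Consider the walks obtained from $W'$ by changing each $|Q_j|$ by a multiple of $\ell_j$, while keeping these lengths nonnegative and their sum fixed. This family is finite and contains $W'$. Choose a member $W''$ of maximum return. Among those, choose one for which $(|Q_1|,\dots,|Q_q|)$ is lexicographically largest. Then $W''$ dominates $W$. From now on, $Q_j$ denotes the $j$-th run of $W''$.

Suppose that $j<k$ and that $|Q_j|,|Q_k|\ge\ell_j\ell_k$. Both exchanges of Lemma 5.2 stay in the family. By maximality of the return, the left side of that lemma's identity is nonpositive and its right side is nonnegative. Both are therefore zero. Lengthening $Q_j$ then gives a lexicographically larger maximizer, a contradiction. Hence
$$\min(|Q_j|,|Q_k|)<\ell_j\ell_k\qquad(j\ne k).$$
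Let $Q_p$ be a longest run. It follows that
$$|Q_j|\le\ell_j\ell_p-1\qquad(j\ne p).\tag{10}$$

**Counting.** By (8), (9) and (10), the number of edges of $W''$ outside $Q_p$ is at most
$$
\begin{aligned}
&(n-\Lambda)+\sum_j\Big(n-1-\sum_{k>j}\ell_k\Big)\ell_j+(q-1)+\sum_{j\ne p}(\ell_j\ell_p-1)\\
&\qquad=n+(n-2)\Lambda-\sum_{j<k}\ell_j\ell_k+\sum_{j\ne p}\ell_j\ell_p\\
&\qquad\le n+(n-2)\Lambda\ \le\ n(n-1).
\end{aligned}
$$
The first inequality holds because the pairs $\{j,p\}$ are among the pairs $\{j,k\}$. The second uses $n\ge2$ and $\Lambda\le n$. Take $Q=Q_p$. ∎

### B.5. Closed Form

Put $w=\sigma^{H-2L}v$. The term indexed by $v$ in (5) equals
$$M_L(x,v)+\gamma^L\big[\lambda(v)-\gamma^{H-2L}\lambda(w)\big]+\gamma^{H-L}M_L(w,y).$$
By (4), this is the best return of a walk that goes from $x$ to $v$ in $L$ steps, follows the run for $H-2L$ steps, and reaches $y$ in $L$ more steps. Each term is therefore at most $M_H(x,y)$.

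Conversely, suppose that $M_H(x,y)$ is finite. Since $H\ge2L\ge n$, Theorem 5.3 gives an optimal walk $PQP'$ with $|P|,|P'|\le L$. Its segment from time $L$ to time $H-L$ lies in $Q$, so the walk has the form just described. ∎

### B.6. Exact Comparison

The case $\beta=0$ is immediate. Otherwise $\alpha+\beta\gamma^H=\beta(\gamma^H-\rho)$, where $\rho=-\alpha/\beta$. Since $0<\gamma^H<1$, only the case $0<\rho<1$ needs work. There we need the sign of $\Delta=H\ln\gamma-\ln\rho$.

Let $\eta$ be the lower bound in A.2, so that $\log(1/\eta)$ is polynomial in the input length. Compute $\widehat\Delta$ with $|\widehat\Delta-\Delta|\le\eta/4$. If $|\widehat\Delta|<\eta/2$, then $\Delta=0$. Otherwise the two signs agree.

It suffices to approximate the logarithms of four positive integers to within $\eta/(16H)$ each. Write each integer as $2^kz$ with $1/2<z\le1$, and use
$$\ln z=-\sum_{j\ge1}\frac{(1-z)^j}{j},\qquad\ln2=\sum_{j\ge1}\frac{2^{-j}}{j}.$$
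Truncating both series after $N$ terms gives total error at most $(k+1)2^{-N}$. Polynomially many terms therefore suffice, and A.3 evaluates the truncated sums in NC. Fractions need not be reduced. ∎

### B.7. Convergence and Optimality of FRTI

**Part 1.** By induction, after $k$ sweeps $F(x)$ is the maximum over action sequences of the FR payoff, where a sequence that is still in $S$ at all times $0,\dots,k$ receives zero. Take $k=n-1=|S|$. There are three cases.

- If the goal can be reached safely from $x$, a shortest such path is simple and has length at most $|S|$. A stationary policy follows it, and it attains both $F(x)$ and $F^*(x)$.
- Suppose that it cannot, but some sequence stays in $S$ through time $|S|$. That sequence repeats a state, so some stationary policy stays in $S$ forever. Both values are zero.
- Otherwise every sequence leaves $S$ by time $|S|$. None repeats a state before leaving, since it could then stay forever. Each is thus followed by a stationary policy, and the two maxima agree.

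Hence $F=F^*$, and Step 1 builds the FR graph. Every vertex of this graph has an outgoing edge, so the first extraction round solves the equation of A.1 on the whole graph. That equation gives $V(\bot)=0$ and coincides with (2) on $S^*$. Thus $V=V^*$.

Use $\varphi=V$, and let $\delta_{\max}$ be the largest slack. Equation (7) gives $V_H\le V^*$. For $H\ge n$, follow zero-slack edges for $H-n$ steps, then take a shortest path to $\bot$ and stay there. By (7),
$$0\le V^*(x)-V_H(x)\le n\,\delta_{\max}\gamma^{H-n}.$$
Since $V_H$ is nondecreasing in $H$, it increases to $V^*$.

**Part 2.** The values are correct by backward induction and Theorem 5.4. If $x\in S^*$ and $V_H(x)$ is finite, then $H\ge1$, and by (3) the maximum in (6) equals $V_H(x)$. The selected successor $y$ therefore has finite $V_{H-1}(y)$. Only $\bot$ has finite $V_0$, so by induction the policy reaches $\bot$ within $H$ steps and earns $V_H(x)$. Every edge of the FR graph is a safe transition.

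**Operation count.** Step 1 costs $O(mn)$. Each extraction round removes a vertex, so Step 2 has at most $n$ rounds and costs $O(mn^2)$. On a cycle of length $\ell$, the number $\lambda(v)$ is the return of one lap from $v$ divided by $1-\gamma^\ell$. In Step 3, the $2L$ sweeps cost $O(mn^2)$, and the $O(\log n)$ products (3) cost $O(n^3\log n)$.

**Part 3.** Use linear programming in each extraction round. The subproblems are subgraphs of the FR graph, so their encoding lengths do not grow. Every finite entry of $M_k$ with $k\le2L$ is a sum of at most $2L$ terms $\gamma^tr(e)$ with $t<2L$, so it has polynomial bit length. The same holds for $F,\lambda,A$ and $B$. The preprocessing therefore takes polynomial time, and it settles all queries with $H\le2L$.

For larger $H$, compute $\sigma^{H-2L}v$ by reducing $H-2L$ modulo the length of the cycle through $v$. Each finite term of (5) has the form $\alpha+\beta\gamma^H$, with rational coefficients of polynomial bit length. Likewise, each quantity $r(e)+\gamma V_{H-1}(y)$ in (6) is a maximum of at most $n$ terms of that form. Lemma 5.5 compares these terms with one another and with $\theta$. This decides the threshold question and identifies all optimal first actions.

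Finally, take a maximizing $v$ in (5). The stored maximizers give the first and last $L$ edges of an optimal walk, and the middle is the run of length $H-2L$ from $v$. Discarding the loops at $\bot$ gives the trajectory. ∎

### B.8. Deterministic Finite-Horizon MDPs

View the MDP as a graph with at most $n$ vertices, where $n\ge2$. With terminal reward $\tau$, its optimal value is
$$J_H(x)=\max_y\{M_H(x,y)+\gamma^H\tau(y)\}.$$

All matrices $M_k$ with $k\le2L$ can be computed in $O(\log n)$ parallel rounds of (3). Store $M_k$ over the common denominator $D_rD_\gamma^k$, where $D_r$ is the product of the reward denominators and $D_\gamma$ is the denominator of $\gamma$. All integers then have polynomial length. By A.3, these matrices and the values $J_k$ for $k\le2L$ are computable in NC.

For $H\ge2L$ we avoid the sequential extraction by trying every vertex and cycle length. For each $v$ and each $1\le\ell\le n$ with $M_\ell(v,v)$ finite, put
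$$\mu=\frac{M_\ell(v,v)}{1-\gamma^\ell},\qquad j=(H-2L)\bmod\ell,$$
and form
$$M_L(x,v)+\gamma^L\mu+\gamma^{H-L-j}\big(J_{L+j}(v)-\mu\big).\tag{11}$$
When finite, this is the value of a walk that reaches $v$ in $L$ steps, repeats a best closed walk of length $\ell$ until time $H-L-j$, and then finishes optimally. Hence (11) is at most $J_H(x)$.

Conversely, if $J_H(x)$ is finite, Theorem 5.3 gives an optimal walk that follows a run from time $L$ to time $H-L$. Let $v$ be its vertex at time $L$, and let $\ell$ be the length of its cycle. Each lap returns at most $M_\ell(v,v)$, so the value of this walk is at most (11).

Thus $J_H(x)$ is the maximum of at most $n^2$ expressions (11). Since $L+j\le2L$, each has the form $\alpha+\beta\gamma^H$ with coefficients computable in NC. An edge $e:x\to y$ is an optimal first action exactly when it maximizes $r(e)+\gamma J_{H-1}(y)$. Both questions therefore reduce to polynomially many independent comparisons, which Lemma 5.5 performs in parallel. ∎

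### B.9. Sharpness

Let $N=n-1$, $S=\{0,\dots,N-1\}$ and $\varepsilon=(1-\gamma)\gamma^{(N-1)^2}/N$. For $i<N-1$, there is an edge $i\to i+1$ of reward zero. State $N-1$ has three actions:

- move to $0$ with reward $0$, beginning a *long lap* of length $N$;
- move to $1$ with reward $-\varepsilon$, beginning a *short lap* of length $N-1$;
- exit to the goal with reward $-1$.

Start at $N-1$, and take $H=kN+(N-1)^2+1$ with $k\ge N$. Let $W^*$ consist of $k$ long laps, then $N-1$ short laps, then the exit. Its cost, meaning its negated return, is at most
$$\gamma^{H-1}\big(1+\varepsilon(N-1)\gamma^{-(N-1)^2}\big)<\gamma^{H-1}(2-\gamma)<\gamma^{H-2}.$$
Any trajectory arriving before time $H$ costs at least $\gamma^{H-2}$. An optimal trajectory therefore arrives exactly at time $H$.

If such a trajectory has $j$ short laps, then $j(N-1)\equiv(N-1)^2\pmod N$. Hence $j\equiv N-1\pmod N$, and so $j\ge N-1$. Its $i$-th short lap from the end begins no later than time $H-1-i(N-1)$. Additional or earlier short laps strictly increase the cost, so $W^*$ is the unique optimum.

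A segment generated by a stationary policy uses at most one of the three actions at $N-1$. If it uses the long-lap action, it has at most $kN$ edges. Otherwise it has at most $(N-1)+(N-1)^2\le kN$ edges. In either case it omits at least $H-kN=(n-2)^2+1$ steps. ∎
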